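\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{Low-Rank Dynamic Systems Identification from Few Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note determines how the number $N$ and the length $T$ of independent trajectories affect the identification of a linear system with $n$ states and $m$ inputs. The coefficient matrix has rank at most $r$, and the spectral radius is at most $\rho\ge1$. Li obtained an operator norm error of order $\sqrt{(n+m)/N}$ from $N\gtrsim n+m$ trajectories. We allow any number of trajectories and any Jordan structure, and prove two results. \emph{(i)} For sub-Gaussian noise with independent coordinates of bounded density, a lag-augmented nuclear norm program has error of order
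\[
\sqrt{\frac{n+m}{NT}}+\frac{r^2}{N^2T}+\frac rN\log\rho ,
\]
with one extra logarithm in the middle term. When $N\gtrsim r$, only the first term remains and no density is needed. \emph{(ii)} When $N\le r/6$, all three terms are necessary for every estimator, over Gaussian systems with unknown noise covariance and possibly large initial states. In this class, restarts improve the accuracy even when the total number of observations is fixed.
\end{abstract}

\section{Introduction}

Large dynamic systems are often driven by a small number of factors, so that their coefficient matrices have low rank. The data usually come from repeated experiments, and restarting an experiment may cost much more than prolonging it. It is therefore useful to know what a restart is worth.

We study this question for the model
\begin{equation}\label{sys}
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad x(t)\in\R^n,\quad u(t)\in\R^m,
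\end{equation}
observed along $N$ independent trajectories of length $T$. Put $d:=n+m$. The unknown is $\Theta^*:=[A,B]^\top\in\R^{d\times n}$, of rank at most $r$.

Nuclear norm methods were analyzed under restricted isometry in \cite{RFP} and under restricted strong convexity in \cite{NW}. Li \cite[Theorem 3 and Corollary 2]{Li} applied them to \eqref{sys} through an operator norm curvature condition. The result is an error $\mathcal O(\sqrt{d/N})$ for $N=\Omega(d)$. As in \cite{Dean}, only the last transition of each trajectory is used. The constants involve the conditioning of the state covariance, which can grow exponentially with $T$.

Later work uses all transitions. Tu, Frostig and Soltanolkotabi \cite{TFS} proved that, for arbitrary dynamics and $N=\Omega(n)$, least squares behaves as it does on $NT$ independent samples. With fewer trajectories, their bounds concern diagonalizable matrices of spectral radius at most one. Zhou and Tu \cite{ZT} found nearly instance-optimal bounds when either $A$ is strictly stable or $N=\Omega(n)$. Zheng, Jedra and Proutiere \cite{ZJP} gave rank-adaptive bounds for strictly stable systems, with a sample requirement that grows with the stationary covariance. For one trajectory of a non-explosive system, the bound of Simchowitz et al.\ \cite{Sim} has a log-determinant under the square root, and this can be of order $n^2$ or more for long Jordan blocks. Explosive systems need a regularity condition \cite{FTM,SR}, without which least squares can be inconsistent \cite{PM,SR}.

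These results leave open the accuracy attainable for general dynamics when there are fewer trajectories than states. Let $\rho\ge1$ bound the spectral radius of $A$. For $N\le r/6$, and under a sample size condition, we show that the minimax operator norm error $\mathcal R$ over the Gaussian class of Section~\ref{sec:lower} satisfies
\begin{equation}\label{rate}
c\left(\sqrt{\frac d{NT}}+\frac{r^2}{N^2T}+\frac rN\log\rho\right)\le\mathcal R\le
C\left(\sqrt{\frac d{NT}}+\frac{r^2\log(NT)}{N^2T}+\frac rN\log\rho\right).
\end{equation}
For $N=\Omega(r)$ the rate is $\sqrt{d/(NT)}$, whatever the spectral radius. The expression $n^2/(N^2T)$ also occurs in \cite{TFS}. There it is the \emph{squared prediction} risk of a regression on the states, whereas \eqref{rate} concerns the \emph{unsquared parameter} error.

The estimator adds one redundant lag to the regression. This device is due to Toda and Yamamoto \cite{TY} and Dolado and L\"utkepohl \cite{DL}. Its effect is to turn the regressor into an innovation, as explained in \cite{MP}. Combining small-ball and martingale estimates follows \cite{Sim,TFS}, and the penalty is handled as in \cite{NW,Li}. The new step in the upper bound is an entropy estimate for the directions that $N$ trajectories may fail to excite. It replaces $r^2$ by $r^2/N$. The lower bound starts from the classical Riccati completion of squares and conceals the terminal state of each trajectory behind a random trend.

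Section~\ref{sec:form} describes the model and the estimator. Section~\ref{sec:res} proves the upper and lower bounds, and Section~\ref{sec:disc} discusses their scope. Two lemmas are proved in the appendices.

\textbf{Notations.} We write $|\cdot|$ for the Euclidean norm of a vector or array, and $e_l$ for the coordinate vectors. The operator, Frobenius and nuclear norms are $\|\cdot\|_\op$, $\|\cdot\|_\Fr$ and $\|\cdot\|_{\rm nuc}$. For a matrix $H$, $\sigma_j(H)$ is its $j$th largest singular value and $P_H$ is the orthogonal projection onto its column space. Sequences vanish at negative times, and $\|f\|_{[k]}^2:=\sum_{t<k}|f(t)|^2$. For a polynomial $p(\zeta)=\sum_ap_a\zeta^a$, let $\|p\|_1:=\sum_a|p_a|$ and $(p*f)(t):=\sum_ap_af(t-a)$. The positive constants $c,C,C_0,\dots$ depend only on the parameter $\kappa$ below, and $c,C$ may change from line to line.

\section{Problem formulation}\label{sec:form}

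Let $n\ge2$, $1\le r\le n$ and $T\ge3$. We observe $z^{(i)}(t):=(x^{(i)}(t),u^{(i)}(t))\in\R^d$ for $1\le i\le N$ and $0\le t\le T$. The initial states are deterministic. The choice $x^{(i)}(0)=0$ of \cite{Li} is a special case.

The noise vectors and the inputs form two independent i.i.d.\ families with mean zero and nonsingular covariances $\Sigma_w$ and $\Sigma_u$. Put $\Sigma:=\mathrm{diag}(\Sigma_w,\Sigma_u)$, with extreme eigenvalues $\gamma_{\min}$ and $\gamma_{\max}$. We always assume that the innovations
\[
\xi(t):=\Sigma^{-1/2}\big(w(t-1),u(t)\big),\qquad t\ge1,
\]
are sub-Gaussian with parameter $\kappa\ge1$, that is, $\E\,\ee^{\langle v,\xi(t)\rangle}\le\ee^{\kappa^2|v|^2/2}$ for all $v$. The trajectory index is omitted when it plays no role.

Set $\tau:=T-2$ and $M:=N\tau$. All data matrices have $M$ rows, indexed by the pairs $(i,t)$ with $0\le t<\tau$ in lexicographic order. The rows of $Z_-$, $Z$, $X$ and $W$ are $z(t+1)$, $z(t+2)$, $x(t+3)$ and $w(t+2)$, respectively. Thus $X=Z\Theta^*+W$. With $\Pi:=I-P_{Z_-}$ and $\lambda\ge0$, our estimator is
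\begin{equation}\label{prog}
\widehat\Theta:=\arg\min_\Theta\Big\{\frac1{2M}\|\Pi(X-Z\Theta)\|_\Fr^2+\lambda\|\Theta\|_{\rm nuc}\Big\}.
\end{equation}
Equivalently, $Z_-$ is included as an unpenalized regressor and its coefficient is discarded.

The size of the system will enter only through $\log b$, where $b$ is any number with
\begin{equation}\label{b}
b\ge NT,\qquad \|\Sigma_w^{-1/2}[A,B]\Sigma^{1/2}\|_\op\le b,\qquad \max_i|\Sigma_w^{-1/2}x^{(i)}(0)|\le b^T.
\end{equation}
Let $C_0$ be a sufficiently large constant. We consider two scenarios, each with its own complexity $K$ and failure probability $\delta_*$.
\begin{itemize}
\item[(I)] The coordinates of $\xi(t)$ are independent and have densities bounded by $\kappa$, and $N\ge1$ is arbitrary. Put
\[
K:=d+\lceil r/N\rceil\,r\log b+rT\log\rho,\qquad\delta_*:=\ee^{-d}.
\]
\item[(II)] $N\ge C_0r$, with no further condition on the noise. Put $K:=d$ and $\delta_*:=\ee^{-d}+\ee^{-cN}$.
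\end{itemize}
Scenario (I) includes Gaussian noise and inputs with any nonsingular covariances, as well as independent uniform coordinates.

\section{Theoretical results}\label{sec:res}

We first isolate the part of the state that has memory. The matrix
\[
F:=\Sigma^{-1/2}\begin{bmatrix}A&B\\0&0\end{bmatrix}\Sigma^{1/2}
\]
has rank at most $r$. Hence $F=FUU^\top$ for some $U\in\R^{d\times r}$ with orthonormal columns. Define $s(t):=U^\top\Sigma^{-1/2}z(t)$ and $D:=U^\top FU$. Then
\begin{equation}\label{red}
\Sigma^{-1/2}z(t+1)=FUs(t)+\xi(t+1),\qquad s(t+1)=Ds(t)+U^\top\xi(t+1).
\end{equation}
The $r\times r$ matrix $D$ has the same nonzero eigenvalues as $A$, and $\|D\|_\op\le b$. Let $S$ be the data matrix with rows $s(t)$. For $a=1,2,3$, let $\Xi_a$ have rows $\xi(t+a)$.

Until the end of Section~\ref{sec:upper} we assume $M\ge C_0K$. In particular, $b\ge C_0d$ is large. We condition on the inputs $u^{(i)}(0)$. They determine the $s^{(i)}(0)$ and are independent of the innovations. Three standard tools are needed.

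\begin{lemma}\label{mart}
Let $(\chi_k)$ be adapted and conditionally sub-Gaussian with parameter $\kappa$, and let $(a_k)$ be predictable. For $x,y>0$,
\[
\mathbb P\Big[\sum_{k\le M}a_k\chi_k\ge xy,\ \sum_{k\le M}a_k^2\le y^2\Big]\le\ee^{-x^2/(2\kappa^2)}.
\]
\end{lemma}
\begin{proof}
Apply Markov's inequality to the supermartingale $\exp(\theta\sum a_k\chi_k-\theta^2\kappa^2\sum a_k^2/2)$ with $\theta=x/(\kappa^2y)$.
\end{proof}

Reveal the trajectories one after another, each in time order. Then the rows of $S$, and those of $\Xi_{a'}$ for $a'<a$, are predictable relative to the rows of $\Xi_a$. All uses of Lemma~\ref{mart} are of this kind.

\begin{lemma}[{\cite[Theorem 1.1]{RV}}]\label{dens}
If a random vector has independent coordinates with densities bounded by $\kappa$, then its orthogonal projection onto any fixed $k$-dimensional subspace has density at most $(C\kappa)^k$.
\end{lemma}

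\begin{lemma}\label{white}
There is an event $\mathcal F$ of probability at least $1-\ee^{-4d}$ on which, for all $a\ne a'$,
\[
\|\Xi_a^\top\Xi_a-MI\|_\op\le C\sqrt{dM},\qquad\|\Xi_a\|_\op^2\le2M,\qquad\|\Xi_{a'}^\top\Xi_a\|_\op\le C\sqrt{dM}.
\]
\end{lemma}
\begin{proof}
The first bound is the covariance estimate for independent isotropic sub-Gaussian rows \cite[Theorem 4.6.1]{Ver}, and it implies the second. For the third, take $a'<a$. Apply Lemma~\ref{mart} to $\langle\Xi_{a'}v,\Xi_au\rangle$ with $x=C\sqrt d$ and $y=\sqrt{2M}$. Then take a union bound over $u,v$ in a $1/4$-net of the unit sphere with at most $9^d$ points.
\end{proof}

\subsection{Weakly Excited Directions and Error Bounds}\label{sec:upper}

The main task is to bound $\|P_S\Xi_a\|_\op$. For $v\in\R^r$ and $t\ge0$, put
\[
h_v(t):=(D^\top)^tv,\qquad\mu_v(t):=\big(\langle h_v(t),s^{(i)}(0)\rangle\big)_{i\le N}.
\]
With $V:=[I,s^{(1)}(0),\dots,s^{(N)}(0)]$, define
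\[
\Gamma_k:=\sum_{t<k}D^tVV^\top(D^\top)^t\succeq I,\qquad
\|v\|_{\Gamma_k}^2:=v^\top\Gamma_kv=\|h_v\|_{[k]}^2+\|\mu_v\|_{[k]}^2\qquad(k\ge1).
\]
Given an array $\nu=(\nu^{(i)}(k))_{i\le N,\,1\le k<\tau}$ of vectors in $\R^r$, let
\[
(h\circ\nu)(t):=\Big(\sum_{k=1}^t\langle h(t-k),\nu^{(i)}(k)\rangle\Big)_{i\le N},\qquad0\le t<\tau.
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{conv}
\|h\circ\nu\|_{[\tau]}\le\sqrt\tau\,\|h\|_{[\tau-1]}\,|\nu|.
\end{equation}
On a single trajectory, the map $\nu\mapsto h_v\circ\nu$ has a matrix $H_v$. Its $(t,k)$ block is $h_v(t-k)^\top$, for $0\le t<\tau$ and $1\le k<\tau$.

By \eqref{red}, $Sv=\mu_v+h_v\circ\nu_*$, where $\nu_*^{(i)}(k):=U^\top\xi^{(i)}(k)$. On $\mathcal F$ we have $|\nu_*|^2\le\|\Xi_1U\|_\Fr^2\le2Mr$, and therefore
\begin{equation}\label{lip}
|\nu_*|\le b,\qquad|Sv|\le b^2\|v\|_{\Gamma_\tau}\quad\text{for all }v.
\end{equation}

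\begin{definition}
Let $j:=\lceil2r/N\rceil$. The \emph{excitation} of $v\in\R^r$ is
\[
g(v):=\max\Big\{\sigma_j(H_v),\ \min_{|\nu|\le b}\|\mu_v+h_v\circ\nu\|_{[\tau]}\Big\}.
\]
\end{definition}

Note that $g(\theta v)=|\theta|g(v)$. The choice of $j$ ensures that $N$ copies of $H_v$ have at least $2r$ singular values of size $\sigma_j(H_v)$ or more. The next lemma is deterministic and is the source of the factor $1/N$.

\begin{lemma}\label{entropy}
Let $K$ be as in scenario (I). Suppose that $T\ge6$, $\tau\ge2j$ and $\max_i|s^{(i)}(0)|\le2b^T$. Then $\|v\|_{\Gamma_\tau}\le b^{Cr}\rho^{3T}$ on the set $\{g\le1\}$. Moreover, for $0<\epsilon\le1$, any subset of $\{g\le1\}$ that is $\epsilon$-separated in $\|\cdot\|_{\Gamma_\tau}$ has at most $\ee^{C_1K}\epsilon^{-r}$ points.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:entropy}.
\end{proof}

\begin{proposition}\label{proj}
In either scenario, with probability at least $1-\delta_*$, the event $\mathcal F$ occurs and
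\[
\|P_S\Xi_a\|_\op^2\le CK,\qquad a=1,2,3.
\]
\end{proposition}
\begin{proof}
We must show that $|\Xi_a^\top Sv|\le C\sqrt K\,|Sv|$ for every $v$.

\emph{Scenario (II).} Fix $v$ and write $Sv=\mu_v+Y$. The blocks $Y_1,\dots,Y_N$ of $Y$, one for each trajectory, are centered and i.i.d. Every linear functional of $Y_i$ is sub-Gaussian with parameter $\kappa$ times its standard deviation. By the triangle inequality, $|Y_i|^2$ has sub-exponential norm at most $C\E|Y_i|^2$. Also, $\langle\mu_v,Y\rangle$ is sub-Gaussian with parameter
\[
\kappa\|\mu_v\|_{[\tau]}(\E|Y|^2/N)^{1/2}\le\kappa\,\E|Sv|^2/\sqrt N.
\]
Together with Bernstein's inequality, this gives $\big||Sv|^2-\E|Sv|^2\big|\le\frac14\E|Sv|^2$ outside an event of probability $4\ee^{-cN}$.

Discard the kernel of $\E S^\top S$, on which $S$ vanishes almost surely. Take a $1/4$-net of the sphere $\{v:\E|Sv|^2=1\}$, in its own norm, with at most $9^r$ points. Since $N/r$ is large, a union bound gives $\frac12\le|Sv|^2\le\frac32$ on the whole sphere with probability at least $1-\ee^{-cN}$. Now apply Lemma~\ref{mart} to $\langle Sv,\Xi_au\rangle$ with $x=C\sqrt d$ and $y=2$, for $v$ in this net and $u$ in a $1/4$-net of the unit sphere of $\R^d$. This proves the claim, with additional failure probability at most $\ee^{-4d}$.

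\emph{Scenario (I).} If $T\le5$, then $N\ge C_0d/3$, and the preceding argument applies with $\ee^{-cN}\le\ee^{-4d}$. So let $T\ge6$. Then $\tau\ge2j$: for $N\ge r$ we have $j\le2$, and for $N<r$ this follows from $M\ge C_0K$. Next, $\max_i|\Sigma_u^{-1/2}u^{(i)}(0)|\le b$ except with probability $N5^d\ee^{-b^2/(8\kappa^2)}\le\ee^{-4d}$. We may thus assume $|s^{(i)}(0)|\le2b^T$, so that Lemma~\ref{entropy} applies. In particular $g(v)>0$ for $v\neq0$.

Put $\epsilon:=\exp(-C_2K/r)$ with $C_2$ large. Since $K\ge r\log b$, we have $\epsilon\le b^{-C_2}$. Let $\mathcal N$ be a maximal $\epsilon$-separated subset of $\{g=1\}$ in $\|\cdot\|_{\Gamma_\tau}$. It does not depend on the innovations.

Fix $v\in\mathcal N$. If the second term in the definition of $g(v)$ equals one, then $|Sv|\ge1\ge2b^3\epsilon$ on $\mathcal F$, by \eqref{lip}. Otherwise $\sigma_j(H_v)=1$. In that case $Sv$ is an affine function of the stacked innovations, and its linear part has $Nj\ge2r$ singular values that are at least one. The event $|Sv|\le2b^3\epsilon$ confines the projection of the innovations onto the corresponding right singular vectors to a fixed ball of radius $2b^3\epsilon$. By Lemma~\ref{dens}, it has probability at most $(Cb^3\epsilon)^{Nj}\le(Cb^3\epsilon)^{2r}$. For large $C_2$,
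\[
\ee^{C_1K}\epsilon^{-r}(Cb^3\epsilon)^{2r}=\ee^{(C_1-C_2)K}(Cb^3)^{2r}\le\ee^{-4d}.
\]
Hence on $\mathcal F$, outside an event of this probability,
\begin{equation}\label{range}
2b^3\epsilon\le|Sv|\le b^{Cr}\rho^{3T}\qquad\text{for all }v\in\mathcal N.
\end{equation}
The upper bound here comes from \eqref{lip} and Lemma~\ref{entropy}.

The range in \eqref{range} is covered by at most $CK$ intervals $[y/2,y]$. Apply Lemma~\ref{mart} to $\langle Sv,\Xi_au\rangle$ with $x=C\sqrt K$, for each such $y$, each $a$, each $v\in\mathcal N$, and each $u$ in a $1/2$-net of the unit sphere. There are at most $CK\ee^{(C_1+C_2)K}5^d$ choices. Outside a further event of probability $\ee^{-4d}$, we get
\[
|\Xi_a^\top Sv|\le C\sqrt K\,|Sv|\qquad\text{for all }v\in\mathcal N.
\]

Finally, let $g(v)=1$ and choose $v'\in\mathcal N$ within distance $\epsilon$. By \eqref{lip} and \eqref{range}, $|S(v-v')|\le b^2\epsilon\le|Sv'|/(2b)$. Thus $|Sv'|\le2|Sv|$, and
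\[
|\Xi_a^\top Sv|\le C\sqrt K\,|Sv'|+\frac{\sqrt{2M}}{2b}|Sv'|\le C\sqrt K\,|Sv|.
\]
Homogeneity extends this to all $v$. The failure probabilities sum to at most $4\ee^{-4d}\le\ee^{-d}$.
\end{proof}

We can now bound the error of the program.

\begin{theorem}\label{upper}
In either scenario, suppose that $M\ge C_0K$, and put $\eta:=\sqrt{d/M}+K/M$. With probability at least $1-\delta_*$, for every $\lambda\ge0$ the program \eqref{prog} has a unique solution, and
\begin{equation}\label{main}
\|\widehat\Theta-\Theta^*\|_\op\le C\sqrt{\frac{\|\Sigma_w\|_\op}{\gamma_{\min}}}\;\eta+\frac{2\lambda}{\gamma_{\min}}.
\end{equation}
On the same event, if $\lambda\ge C\sqrt{\gamma_{\max}\|\Sigma_w\|_\op}\,\eta$, then $\|\widehat\Theta-\Theta^*\|_\Fr\le C\sqrt r\,\lambda/\gamma_{\min}$.
\end{theorem}
\begin{proof}
Work on the event of Proposition~\ref{proj}, and let $R:=(I-P_S)\Xi_1$. By \eqref{red}, the column space of $Z_-$ lies in the orthogonal sum of those of $S$ and $R$. Lemma~\ref{white} and Proposition~\ref{proj} give
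\[
R^\top R\succeq\tfrac12MI,\qquad\|R^\top\Xi_a\|_\op\le C(\sqrt{dM}+K)\quad(a=2,3).
\]
Therefore, for $a=2,3$,
\[
\|P_{Z_-}\Xi_a\|_\op^2\le\|P_S\Xi_a\|_\op^2+\|P_R\Xi_a\|_\op^2\le C(K+d+K^2/M)\le CK.
\]
A second use of Lemma~\ref{white} yields
\begin{equation}\label{curv}
\Xi_2^\top\Pi\,\Xi_2\succeq\tfrac12MI,\qquad\|\Xi_2^\top\Pi\,\Xi_3\|_\op\le CM\eta.
\end{equation}

The state equation gives $Z\Sigma^{-1/2}=Z_-\Sigma^{-1/2}F^\top+\Xi_2$, so $\Pi Z=\Pi\,\Xi_2\Sigma^{1/2}$. Hence $\widehat\Sigma:=Z^\top\Pi Z/M\succeq\Sigma/2$, and \eqref{prog} is strongly convex. Also $W=\Xi_3J\Sigma_w^{1/2}$, where $J:=[I_n,0]^\top$. Let $\Delta:=\widehat\Theta-\Theta^*$. The optimality condition provides a subgradient $G$ of the nuclear norm, with $\|G\|_\op\le1$, such that $\widehat\Sigma\Delta=Z^\top\Pi W/M-\lambda G$. That is,
\[
\Delta=\Sigma^{-1/2}(\Xi_2^\top\Pi\,\Xi_2)^{-1}\Xi_2^\top\Pi\,\Xi_3J\Sigma_w^{1/2}-\lambda\widehat\Sigma^{-1}G.
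\]
Now \eqref{main} follows from \eqref{curv}.

For the last claim, \eqref{curv} shows that $\lambda\ge2\|Z^\top\Pi W/M\|_\op$. Under this condition, the cone inequality \cite[Lemma 1]{NW} gives $\|\Delta\|_{\rm nuc}\le4\sqrt{2r}\|\Delta\|_\Fr$. Since $\|\Delta\|_\Fr^2\le\|\Delta\|_{\rm nuc}\|\Delta\|_\op$, we obtain $\|\Delta\|_\Fr\le4\sqrt{2r}\|\Delta\|_\op$, and \eqref{main} completes the proof.
\end{proof}

\begin{remark}
Compared with \cite[Corollary 2]{Li}, scenario (II) needs $\Omega(r)$ trajectories in place of $\Omega(d)$, provided that $NT=\Omega(d)$. It also gains a factor $\sqrt T$ and does not involve the state covariance. Scenario (I) goes below the rank. For $N\le r$ it gives
\begin{equation}\label{eta}
\eta\le C\left(\sqrt{\frac d{NT}}+\frac{r^2\log b}{N^2T}+\frac rN\log\rho\right).
\end{equation}
For example, if $\rho=1$ and $r^2(\log b)/d\le N\le r$, then the rate $\sqrt{d/(NT)}$ holds as soon as $NT\ge Cd$. The operator norm bound needs no tuning, since $\lambda=0$ is allowed.
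\end{remark}

\subsection{Hidden Terminal States and Minimax Rates}\label{sec:lower}

Let $\mathcal C$ be the class of systems with Gaussian noise and inputs such that $\Theta^*$ has rank at most $r$, $A$ has spectral radius at most $\rho$, and
\[
\|\Theta^*\|_\op\le11,\qquad\tfrac12I\preceq\Sigma_w\preceq I,\qquad\Sigma_u=I,\qquad\max_i|x^{(i)}(0)|\le\tfrac12(NT)^T.
\]
When $NT\ge16$, condition \eqref{b} holds on $\mathcal C$ with $b=NT$. We use this value from now on.

\begin{definition}
The \emph{minimax error} $\mathcal R$ is the infimum of all $x$ for which some estimator has operator norm error at most $x$ with probability at least $4/5$, for every system in $\mathcal C$.
\end{definition}

The next lemma shows that a random trend can disguise one system as another.

\begin{lemma}\label{pair}
Let $q\ge2$ be an integer and let $NT\ge100$. Suppose that $q^2/T$ and $q\log\rho$ are below a sufficiently small absolute constant. Consider either of the cases
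\[
\text{(a)}\quad q\ge2\log(NT),\ \ \alpha=1,\ \ \varepsilon=q^2/T;\qquad\qquad
\text{(b)}\quad\alpha=\rho>1,\ \ \varepsilon=q\log\rho.
\]
Then there are matrices $A_0,A_1,\Sigma_1\in\R^{q\times q}$ and $\Lambda\in\R^{2q\times2q}$, and a random matrix $G\in\R^{q\times2q}$, with the following properties.
\begin{enumerate}
\item $A_0$, $A_1$ and $\Lambda$ have operator norm at most $10$ and spectral radius at most $\alpha$.
\item $\|A_0-A_1\|_\op\ge c\varepsilon$, $\ \frac12I\preceq\Sigma_1\preceq I$, and $\E\|G\|_\Fr^2\le C^T$.
\item Start the two processes
\[
y(t+1)=A_0y(t)+w_0(t),\qquad y(t+1)=A_1y(t)+G\Lambda^te_1+w_1(t)\qquad(0\le t<T)
\]
at zero, where $w_0$ and $w_1$ are Gaussian white noises with covariances $I$ and $\Sigma_1$, independent of $G$. Their laws are within $1/(100N)$ in total variation.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:pair}.
\end{proof}

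\begin{theorem}\label{lower}
If $NT\ge d$, then $\mathcal R\ge c\sqrt{d/(NT)}$. If $N\le r/6$ and $M\ge C_0K$, with $K$ as in scenario (I), then also
\[
\mathcal R\ge c\Big(\frac{r^2}{N^2T}+\frac rN\log\rho\Big).
\]
\end{theorem}
\begin{proof}
The first bound is a standard application of Fano's inequality. Take $\Sigma=I$ and zero initial states. Let $[A,B]$ have first row $(0,\theta^\top)$ and all other rows zero, so that $A$ is nilpotent. The Kullback--Leibler divergence between $\theta$ and $\theta'$ is at most $NT|\theta-\theta'|^2/2$. The unit ball of $\R^{d-1}$ has a $1/4$-separated subset with at least $4^{d-1}$ points. Scale it by $c\sqrt{d/(NT)}$, so that all divergences are at most $\frac14(d-1)\log4$. Every test among these points then has maximal error probability at least $1/4$.

For the second bound, put $q:=\lfloor r/(3N)\rfloor\ge\max\{2,r/(6N)\}$. The condition $M\ge C_0K$ gives
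\[
T\ge C_0(r/N)^2\log(NT),\qquad(r/N)\log\rho\le1/C_0.
\]
So the standing assumptions of Lemma~\ref{pair} hold. If $q<2\log(NT)$, then $(r/N)^3\le CT$, and
\[
\frac{r^2}{N^2T}=\sqrt{\frac r{NT}}\sqrt{\frac{(r/N)^3}T}\le C\sqrt{\frac d{NT}},
\]
which is covered by the first bound. It therefore suffices to prove $\mathcal R\ge c\varepsilon$ in each case of the lemma.

Let $B=0$. Split the state into a block $y\in\R^q$, blocks $v_1,\dots,v_N\in\R^{2q}$, and remaining coordinates that are standard white noise. Each $v_l$ has transition matrix $\Lambda$ and its own standard Gaussian noise. Trajectory $i$ starts from $v_i(0)=ae_1$, where $a:=\frac12(NT)^T$, with all other blocks zero. Let $G_1,\dots,G_N$ be independent copies of $G$, drawn once and shared by all trajectories. We compare the hypotheses
\[
\mathsf H_0:\ y(t+1)=A_0y(t)+w_0(t),\qquad
\mathsf H_1:\ y(t+1)=A_1y(t)+\frac1a\sum_{l=1}^NG_lv_l(t)+w_1(t).
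\]
Both transition matrices are block triangular, with spectral radius at most $\rho$ and rank at most $q+2qN\le r$.

In trajectory $i$, the coupling term equals
\[
G_i\Lambda^te_1+\frac1a\sum_lG_lv_l^\circ(t),
\]
where $v_l^\circ$ is the part of $v_l$ generated by its noise. Condition on the $G_l$ and on the paths of the $v_l$. Deleting the last sum then costs a Kullback--Leibler divergence of at most its squared norm, summed over $i$ and $t$, because $\Sigma_1\succeq I/2$. The expectation of this quantity is at most $N^2C^T/a^2$. Since $T\ge3$ and $NT$ is large, Pinsker's inequality bounds the effect of the deletion by $1/100$ in total variation.

After the deletion, the $N$ paths of $y$ are independent copies of the second process in Lemma~\ref{pair}. They are also independent of all other observed coordinates. Hence the laws of the data under $\mathsf H_0$ and $\mathsf H_1$ are within $2/100$.

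By Markov's inequality, $\|[G_1,\dots,G_N]\|_\op\le a$ with probability at least $99/100$. Condition the prior on this event. All the systems now belong to $\mathcal C$, and the total variation distance is at most $3/100$. The upper left blocks under the two hypotheses differ by at least $c\varepsilon$. So every estimator has error at least $c\varepsilon/2$ with probability at least $0.48$ for some system in $\mathcal C$.
\end{proof}

Combining Theorem~\ref{lower} with Theorem~\ref{upper} at $\lambda=0$ and with \eqref{eta}, we reach the following conclusion.

\begin{corollary}
If $N\le r/6$ and $M\ge C_0\big(d+\lceil r/N\rceil r\log(NT)+rT\log\rho\big)$, then \eqref{rate} holds. If $N\ge C_0r$ and $M\ge C_0d$, then $c\sqrt{d/(NT)}\le\mathcal R\le C\sqrt{d/(NT)}$ for every $\rho\ge1$. All constants are absolute.
\end{corollary}

\section{Discussions}\label{sec:disc}

The three terms in \eqref{rate} respond differently to the design of the experiment. The first depends only on the total number $NT$ of observations. At fixed $NT$, the second decreases in proportion to $1/N$. The third cannot be reduced by prolonging the trajectories. The bounds match up to constants whenever the first or third term dominates the upper bound, and within one factor $\log(NT)$ otherwise.

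Several limits should be noted. The last two terms of the lower bound use an unknown noise covariance and large initial states. For $x(0)=0$ the upper bound holds, but we prove necessity only for its first term. The transition between the two scenarios is located only up to a constant factor in $N/r$, and scenario (I) does not cover discrete noise.

We also take $T\ge3$ and require $\Sigma$ to be nonsingular, whereas \cite{Li} requires this only of the covariance of $z(T-1)$. The two matrices have the same smallest eigenvalue when the noise is isotropic and $r<n$. We have not revisited the noiseless result of \cite{Li}. The weak isometry condition used there, applied to rank-one matrices, already makes the measurement matrix injective.

\appendix

\section{Proof of Lemma~\ref{entropy}}\label{app:entropy}

Put $\bar\rho:=\rho(1+1/T)$. Let $\Phi$ be the set of real polynomials $\varphi(\zeta)=\prod_l(1-\beta_l\zeta)$ with fewer than $j$ factors, where the complex numbers $\beta_l$ satisfy $|\beta_l|<1/\bar\rho$. We use throughout that $j\le\min\{2r,T\}$, that $jr\log b\le2K$, and that $b$ is large.

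\emph{Step 1: an annihilating polynomial.} We claim that for each $v$ with $g(v)\le1$ there is $\varphi\in\Phi$ such that
\begin{equation}\label{ann}
\|\varphi(D^\top)v\|_{\Gamma_{\tau-j}}\le a_1:=b^{6j}\rho^{2T}.
\end{equation}
The submatrix formed by the last $j$ rows of $H_v$ has $j$th singular value at most one. So some combination of these rows, with a unit coefficient vector, has norm at most one. In other words, there is a real polynomial $p$ of degree less than $j$ with $\sum_ap_a^2=1$ and $\|p*h_v\|_{[\tau-1]}\le1$.

Sort the roots of $p$ by modulus and write $p=c_p\,\psi\,\tilde\varphi$, where
\[
\psi(\zeta)=\prod_l(1-\alpha_l\zeta),\quad|\alpha_l|\le\bar\rho,\qquad\qquad
\tilde\varphi(\zeta)=\prod_{l=1}^k(\zeta-\beta_l),\quad|\beta_l|<1/\bar\rho.
\]
Both factors are real, and $k<j$. Since $1\le\|p\|_1\le|c_p|(3\rho)^j$, we have $|c_p|\ge(3\rho)^{-j}$. The coefficient of $\zeta^t$ in the power series of $1/\psi$ has modulus at most $(t+1)^{j-1}\bar\rho^{\,t}$. These bounds sum over $t<T$ to at most $\ee\,T^j\rho^T$. Convolution with $1/\psi$ is causal, so
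\[
\|\tilde\varphi*h_v\|_{[\tau-1]}\le(3\rho)^j\,\ee\,T^j\rho^T\le b^{3j}\rho^{2T}.
\]
Next, choose $|\nu|\le b$ with $\|\mu_v+h_v\circ\nu\|_{[\tau]}\le1$. We have $\tilde\varphi*(h_v\circ\nu)=(\tilde\varphi*h_v)\circ\nu$ and $\|\tilde\varphi\|_1\le2^j$. Hence \eqref{conv} gives
\[
\|\tilde\varphi*\mu_v\|_{[\tau]}\le2^j+b^{3j+2}\rho^{2T}.
\]
Let $\varphi(\zeta):=\prod_{l\le k}(1-\beta_l\zeta)$ and $v':=\varphi(D^\top)v$. For $t\ge0$,
\[
(\tilde\varphi*h_v)(t+k)=h_{v'}(t),\qquad(\tilde\varphi*\mu_v)(t+k)=\mu_{v'}(t).
\]
As $t<\tau-j$ implies $t+k<\tau-1$, this proves \eqref{ann}.

\emph{Step 2: boundedness.} On the circle $|\zeta|=\rho(1+\frac1{2T})$ we have
\[
|\varphi(\zeta)|\ge(2T+2)^{-j},\qquad|\det(\zeta I-D)|\ge(\rho/2T)^r.
\]
Every invertible $r\times r$ matrix satisfies $\|H^{-1}\|_\op\le\|H\|_\op^{r-1}/|\det H|$. Thus on this circle
\[
|\zeta|\,\|(\zeta I-D)^{-1}\|_\op\le(2\rho+b)^r(2T/\rho)^r\le b^{3r}.
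\]
The circle encloses the spectrum of $D$ and no zero of $\varphi$. Cauchy's formula therefore gives
\[
\|\varphi(D)^{-1}\|_\op\le(2T+2)^jb^{3r},\qquad\|D^t\|_\op\le2\rho^Tb^{3r}\quad(t\le T).
\]
Since $\Gamma_{\tau-j}\succeq I$, \eqref{ann} yields $|v|\le b^{Cr}\rho^{2T}$, and then $\|h_v\|_{[\tau]}\le b^{Cr}\rho^{3T}$. Moreover, $\|\mu_v\|_{[\tau]}\le1+b^2\|h_v\|_{[\tau]}$, by \eqref{conv} and $g(v)\le1$. Hence
\[
\|v\|_{\Gamma_\tau}\le a_2:=b^{Cr}\rho^{3T},
\]
which is the first assertion.

\emph{Step 3: a cover by ellipsoids.} For every real polynomial $\chi$ of degree less than $j$, the triangle inequality gives
\begin{equation}\label{shift}
\|\chi(D^\top)v\|_{\Gamma_{\tau-j}}\le\|\chi\|_1\|v\|_{\Gamma_\tau}.
\end{equation}
The set $\Phi$ lies in an $\ell_1$-ball of radius $2^j$ in $\R^j$. It therefore has a $1/a_2$-net $\Phi_0\subseteq\Phi$ with at most $(1+2^{j+1}a_2)^j\le\ee^{CK}$ elements. By \eqref{ann}, \eqref{shift} and Step 2, the set $\{g\le1\}$ is covered by the ellipsoids
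\[
\mathcal E_\varphi:=\{v:\|\varphi(D^\top)v\|_{\Gamma_{\tau-j}}\le2a_1\},\qquad\varphi\in\Phi_0.
\]
By \eqref{shift}, each $\mathcal E_\varphi$ contains the unit ball of $\|\cdot\|_{\Gamma_\tau}$. So open balls of radius $\epsilon/2$ around $\epsilon$-separated points of $\mathcal E_\varphi$ are disjoint subsets of $2\mathcal E_\varphi$. Comparing volumes, the number of such points is at most
\begin{equation}\label{vol}
\Big(\frac{8a_1}\epsilon\Big)^r\frac1{|\det\varphi(D)|}\Big(\frac{\det\Gamma_\tau}{\det\Gamma_{\tau-j}}\Big)^{1/2}.
\end{equation}
Here $(8a_1)^r\le\ee^{CK}$, and
\[
|\det\varphi(D)|\ge(1-\rho/\bar\rho)^{jr}=(T+1)^{-jr}\ge\ee^{-CK}.
\]

\emph{Step 4: the determinant ratio.} From $\Gamma_{k+1}\succeq D\Gamma_kD^\top$ we get $\|\Gamma_{k+1}^{-1/2}D\Gamma_k^{1/2}\|_\op\le1$. Equivalently, $D^\top\Gamma_{k+1}^{-1}D\preceq\Gamma_k^{-1}$. It follows that the increments
\[
\log\frac{\det\Gamma_{k+1}}{\det\Gamma_k}=\log\det\big(I+V^\top(D^\top)^k\Gamma_k^{-1}D^kV\big),\qquad k\ge1,
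\]
are nonincreasing. Also $\Gamma_1\succeq I$ and $\|\Gamma_\tau\|_\op\le Tb^{2T}(1+4Nb^{2T})\le b^{5T}$. Since $\tau-1\ge T/2$,
\[
\log\frac{\det\Gamma_\tau}{\det\Gamma_{\tau-j}}\le\frac j{\tau-1}\log\det\Gamma_\tau\le10jr\log b\le20K.
\]
Thus \eqref{vol} is at most $\ee^{CK}\epsilon^{-r}$. Summing over $\Phi_0$ proves the lemma. \qed

\section{Proof of Lemma~\ref{pair}}\label{app:pair}

The assumptions give $\alpha\le2$ and $2q\le T$.

\emph{Step 1: the two systems.} Define $A_0$ by $A_0e_l=\alpha e_l+8e_{l+1}$, where $e_{q+1}:=0$. Let $Q:=\delta e_qe_q^\top$, with $\delta>0$ to be chosen. The pair $(A_0,I)$ is controllable and $(A_0,e_q^\top)$ is observable. By the standard theorem on the discrete Riccati equation \cite[Section 4.1]{Ber}, there is $P\succeq0$ with
\begin{equation}\label{ric}
P=Q+A_0^\top P(I+P)^{-1}A_0
\end{equation}
such that $A_1:=(I+P)^{-1}A_0$ has spectral radius less than one. Clearly $\|A_1\|_\op\le\|A_0\|_\op\le10$. Put $\Sigma_1:=(I+P)^{-1}$. Expanding and using \eqref{ric}, we find for all $y,y'\in\mathbb C^q$ that
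\begin{equation}\label{square}
(y'-A_1y)^*(I+P)(y'-A_1y)=|y'-A_0y|^2+y^*Qy+y'^*Py'-y^*Py.
\end{equation}
Take $y'=\ee^{\mathrm i\omega}y$, so that the last two terms cancel. Take log-determinants of the resulting Hermitian forms and average over $\omega$. Jensen's formula gives
\begin{equation}\label{szego}
\log\det(I+P)=2q\log\alpha+\frac1{2\pi}\int_{-\pi}^\pi\log\Big(1+\delta\,\big|e_q^\top(\ee^{\mathrm i\omega}I-A_0)^{-1}\big|^2\Big)\,d\omega.
\end{equation}

\emph{Step 2: the choice of $\delta$.} Let $\mathsf P_0$ be the law of the first process in the lemma, with expectation $\E_0$. Put $\mathcal V:=\frac12\sum_{t<T}y(t)^\top Qy(t)$. We choose $\delta$ so that
\begin{equation}\label{choice}
\E_0\mathcal V\le\frac1{100N},\qquad c\varepsilon\le\log\det(I+P)\le\log2.
\end{equation}
In case (b), the integral in \eqref{szego} tends to zero with $\delta$, so any sufficiently small $\delta$ works.

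In case (a), take $\beta:=q/(\ee^2T)$ and $\delta:=64^{1-q}\beta^{2q}$. For $t\le T$,
\[
\E_0\langle e_q,y(t)\rangle^2=\sum_{k<t}\sum_{l<q}64^l\binom kl^2\le Tq\,64^{q-1}(\ee T/q)^{2q}.
\]
Hence $\E_0\mathcal V\le T^2q\,\ee^{-2q}\le T^3(NT)^{-4}\le1/(100N)$. The squared norm in \eqref{szego} equals $\sum_{l<q}64^l|\ee^{\mathrm i\omega}-1|^{-2l-2}$, which lies between its last term and twice that term. The integrand is therefore
\[
\log\Big(1+\theta(\omega)\big(\beta/|\ee^{\mathrm i\omega}-1|\big)^{2q}\Big),\qquad1\le\theta(\omega)\le2.
\]
Since $2|\omega|/\pi\le|\ee^{\mathrm i\omega}-1|\le|\omega|$, it is at least $2q\max\{\log(\beta/|\omega|),0\}$ and at most $q\log(1+5\beta^2/\omega^2)$. Integration gives
\[
\tfrac2\pi q\beta\le\log\det(I+P)\le3q\beta,
\]
and \eqref{choice} follows. In both cases \eqref{choice} implies $P\preceq I$, so $\frac12I\preceq\Sigma_1\preceq I$.

\emph{Step 3: separation.} From $P\preceq I$ and \eqref{ric} we get $A_0^\top PA_0\preceq2P$. Since $8e_{l+1}=A_0e_l-\alpha e_l$,
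\[
8|P^{1/2}e_{l+1}|\le(\sqrt2+\alpha)|P^{1/2}e_l|\le4|P^{1/2}e_l|.
\]
Consequently $\log\det(I+P)\le\operatorname{tr}P\le\frac43P_{11}$. On the other hand, \eqref{ric} reads $P-Q=A_0^\top(A_0-A_1)$, and $Q_{11}=0$ because $q\ge2$. Thus $P_{11}\le10\|A_0-A_1\|_\op$. With \eqref{choice}, this gives $\|A_0-A_1\|_\op\ge c\varepsilon$.

\emph{Step 4: comparison of the laws.} Let $\mathsf P_1$ be the law of the second process with the trend omitted. Let $\widetilde{\mathsf P}$ have density proportional to $\exp(-\frac12y(T)^\top Py(T))$ with respect to $\mathsf P_0$. Summing \eqref{square} along a path from $y(0)=0$ shows that $d\mathsf P_1/d\widetilde{\mathsf P}$ is proportional to $\ee^{-\mathcal V}$. Since $\mathcal V\ge0$, this density is at least $\ee^{-\mathcal V}$. Therefore
\[
\mathrm{TV}(\mathsf P_1,\widetilde{\mathsf P})\le1-\widetilde\E\,\ee^{-\mathcal V}\le\widetilde\E\,\mathcal V.
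\]

Let $\Omega_0$ be the covariance of the path $(y(1),\dots,y(T))$ under $\mathsf P_0$, and let the matrix $L$ extract $y(T)$ from the path. The law $\widetilde{\mathsf P}$ is centered Gaussian with covariance $\widetilde\Omega=(\Omega_0^{-1}+L^\top PL)^{-1}$. By the Woodbury identity, $\Omega_0-\widetilde\Omega$ is positive semidefinite, with range contained in that of $\Omega_0L^\top$. In particular, $\widetilde\E\,\mathcal V\le\E_0\mathcal V$.

Let $\mu$ be a centered Gaussian path with covariance $\Omega_0-\widetilde\Omega$. Adding an independent copy of $\mu$ to a sample of $\widetilde{\mathsf P}$ gives exactly the law $\mathsf P_0$. By \eqref{choice}, adding it to a sample of $\mathsf P_1$ gives a law within $1/(100N)$ of $\mathsf P_0$. With $\mu(0):=0$, the latter sum satisfies
\[
y(t+1)=A_1y(t)+f(t)+w_1(t),\qquad f(t):=\mu(t+1)-A_1\mu(t).
\]

\emph{Step 5: realization of the trend.} It remains to write $f(t)=G\Lambda^te_1$. We have $\mu=\Omega_0L^\top\vartheta$ for a Gaussian vector $\vartheta\in\R^q$. That is, $\mu(t)=\E_0[y(t)y(T)^\top]\vartheta$, and so
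\[
\mu(t+1)=A_0\mu(t)+(A_0^\top)^{T-1-t}\vartheta.
\]
Extend $\mu$ and $f$ to all $t\ge0$ by this recursion. The pair $(\mu(t),(A_0^\top)^{T-1-t}\vartheta)$ evolves under a block triangular matrix with characteristic polynomial
\[
\chi(\zeta)=(\zeta-\alpha)^q(\zeta-1/\alpha)^q=:\prod_{l=1}^{2q}(\zeta-\lambda_l).
\]
Hence $\chi(\mathsf S)f=0$, where $(\mathsf Sf)(t):=f(t+1)$. Define $\Lambda$ and $G$ by
\[
\Lambda e_l=\lambda_le_l+e_{l+1}\quad(e_{2q+1}:=0),\qquad
Ge_l=\Big(\prod_{k<l}(\mathsf S-\lambda_k)f\Big)(0).
\]
Then $\|\Lambda\|_\op\le3$, and $\Lambda$ has spectral radius $\alpha$. The identity $G\psi(\Lambda)e_1=(\psi(\mathsf S)f)(0)$ holds for $\psi(\zeta)=\prod_{k<l}(\zeta-\lambda_k)$ with $1\le l\le2q$, and for all multiples of $\chi$. It therefore holds for every polynomial, and $\psi(\zeta)=\zeta^t$ gives $f(t)=G\Lambda^te_1$.

Finally, each column of $G$ has norm at most $11\cdot3^{2q}\max_{t\le2q}|\mu(t)|$. For $t\le2q\le T$ we have $\E|\mu(t)|^2\le\E_0|y(t)|^2\le qt\,100^t$. Hence $\E\|G\|_\Fr^2\le C^T$. \qed

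\end{document}
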